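\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\payoff}{\mathit{payoff}}
\newcommand{\wgt}{\mathit{wgt}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Avail}{\mathrm{Avail}}
\newcommand{\sched}{\mathfrak{S}}
\newcommand{\rsched}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Resilient Control Strategies\\ from a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for a Markov decision process (MDP) with repair is resilient
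if, after every error, it restores operation almost surely, and does so
within a given cost bound with at least a given probability. Baier,
Dubslaff, Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak proved that, for finite
MDPs with non-negative integer costs and payoffs and a cost bound written
in unary, polynomial time suffices to decide whether a resilient scheduler
exists and to compute one of maximal expected mean payoff. We give a short
proof of their theorem. It rests on one linear program, which is feasible
exactly when a resilient scheduler exists. Normalizing any optimal solution
gives an optimal resilient scheduler. The proof uses neither end components
nor results on multi-objective MDPs.
\end{abstract}

\section{Introduction}

A system that recovers from errors usually has several ways of doing so,
and the cheapest repair need not leave it in the most productive state. Its
controller thus has to weigh a guarantee about each single repair against
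performance in the long run. Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era and
\v{R}eh\'ak~\cite{BDKKR17} formalized this task in Markov decision
processes (MDPs). They call a scheduler \emph{resilient} if every error,
whatever the history before it, is repaired almost surely, and is repaired
at cost at most $R$ with probability at least $\wp$. The aim is a resilient
scheduler of maximal \emph{long-run availability}, i.e., expected mean
payoff. Their main theorem solves this problem in polynomial time when $R$
is given in unary.

The proof in~\cite{BDKKR17} treats recurrent and transient behavior
separately. It collects end components by repeatedly calling the algorithm
of~\cite{BBCFK14} for multiple mean-payoff objectives and pruning the MDP.
That these components suffice is shown by a closedness result for Pareto
curves, also from~\cite{BBCFK14}, and by successive modifications of an
arbitrary resilient scheduler. The components are then connected through an
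auxiliary total-reward MDP, which needs a further linear program and an
approximation argument.

\paragraph{Our Contribution.}
We prove the same theorem, under the same assumptions, without any of these
stages. After the cost of the current repair has been recorded in the
state, as in~\cite{BDKKR17}, the algorithm solves one linear program and
normalizes the solution. We regard a whole repair as one \emph{round}, and
let the recurrent and the transient flow of the program meet only between
rounds. Farkas' lemma shows that no resilient scheduler beats the program,
and one summation identity, applied twice, shows that its optimum is
attained. All outside results that we need are textbook facts, listed in
Section~\ref{sec:prelim}. The PSPACE lower bound for binary $R$ is a
separate result of~\cite{BDKKR17} and is not treated here.

\paragraph{Example.}
Consider an initial error state $e$, a repair state $d$ and an operational
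state $o$, with all costs zero. State $e$ leads to $d$, and $o$ leads back
to $e$. In $d$, action $\alpha$ loops and action $\beta$ moves to $o$. The
scheduler that loops $k$ times in its $k$-th repair is resilient, while the
scheduler that loops forever is not. Yet both take $\alpha$ with long-run
frequency one. So long-run frequencies cannot tell whether repairs end.
In our program this is the task of the transient flow, and one
inequality per state, constraint~\eqref{eq:L3}, is enough to enforce it.

\paragraph{Related work.}
The closest work is~\cite{BDKKR17}, which contains the only earlier proof
of the theorem that we know of. From it we take the cost-tracking
transformation, with one more counter value, and the idea of expressing the
probability threshold as a homogeneous linear inequality on flows.

Linear programs with a recurrent and a transient flow go back to Denardo
and Fox~\cite{DF68}, who treat semi-Markov models; our rounds play the role
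of their transitions of random duration. Hordijk and
Kallenberg~\cite{HK79} showed that one such program solves an unconstrained
mean-payoff MDP. Our scheduler is a round-by-round version of their rule of
following the recurrent flow where it is positive and the transient flow
elsewhere. Limit points of state-action frequencies and superharmonic
functions are likewise classical tools~\cite{Derman70,Kallenberg83}.
Two-flow programs for multiple mean-payoff objectives appear
in~\cite{BBCFK14,CKK17}. Their constraints concern long-run averages,
whereas resilience must hold after every history. What we add is a coupling
of the two flows that captures resilience exactly, and a direct proof that
it does.

\section{Notations and problem statement}
\label{sec:prelim}

Besides Fatou's lemma and bounded convergence, we use the following facts;
see~\cite{Schrijver86} for the first two and~\cite{Durrett19} for the
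others.
\begin{description}
\item[(F1)] Feasibility of a rational linear program is decidable in
  polynomial time. If the program is feasible and its objective is bounded,
  an optimal rational solution is computable in polynomial time.
\item[(F2)] (Farkas' lemma.) The system $y\geq0$, $Ay=b$, $Cy\geq d$ is
  solvable if and only if $f^\top b\geq\mu^\top d$ for all vectors $f$ and
  $\mu$ with $\mu\geq0$ and $f^\top A\geq\mu^\top C$.
\item[(F3)] A bounded supermartingale $(Z_k)_{k\geq0}$ converges almost
  surely, and its limit $Z$ satisfies $\E[Z]\leq\E[Z_0]$.
\item[(F4)] The support of a stationary distribution $\nu$ of a finite
  Markov chain is a union of bottom strongly connected components (BSCCs).
  From any state of such a BSCC $C$, each $u\in C$ is almost surely visited
  with long-run frequency $\nu(u)/\nu(C)$.
\end{description}
The model and the problem below are those of~\cite{BDKKR17}.

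\subsection{Markov decision processes}

An \emph{MDP} $\cM=(S,\Act,P,\sinit)$ has finite sets of states and
actions, an initial state, and rational transition probabilities
$P(s,\alpha,t)$. Each state $s$ has a non-empty set of \emph{enabled}
actions $\alpha$, for which $P(s,\alpha,\cdot)$ is a distribution. A
\emph{path} is a sequence $s_0\alpha_0s_1\alpha_1\ldots$ that follows
transitions of positive probability. A \emph{scheduler} $\sched$ maps each
finite path to a distribution over the actions enabled in its last state.
It is an \emph{MR-scheduler} (memoryless randomized) if this distribution
depends on the last state only. An \emph{$\sched$-path} is a path whose
actions are all chosen by $\sched$ with positive probability.

\subsection{Markov decision processes with repair}

An \emph{MDP with repair} $(\cM,\Err,\Op,\rew)$ has, in addition, disjoint
sets $\Err,\Op\subseteq S$ of \emph{error} and \emph{operational} states
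and a function $\rew\colon S\to\mathbb{N}$. It is required that
\begin{equation}
\text{every path visits $\Op$ between any two visits to $\Err$.}
\tag{$*$}\label{eq:star}
\end{equation}
The function $\payoff$ equals $\rew$ on $\Op$ and is zero elsewhere. The
function $\cost$ equals $\rew$ outside $\Op$ and is zero on $\Op$. The cost
of a finite path is the sum of the costs of its states.

\subsection{Long-run availability and resilient schedulers}

The \emph{long-run availability} $\Avail^{\sched}_s$ is the expectation of
\[
  \liminf_{n\to\infty}\ \frac1n\sum_{i<n}\payoff(s_i)
\]
when $\sched$ is started in $s_0=s$. Fix a rational threshold
$\wp\in(0,1]$ and a cost bound $R\in\mathbb{N}$. All numbers other than $R$
are encoded in binary.

\begin{definition}[Resilient schedulers]
A scheduler $\sched$ is \emph{resilient from $s$} if, conditioned on any
finite $\sched$-path from $s$ to an error state $e$, the continuation from
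$e$ reaches $\Op$ almost surely, and reaches $\Op$ at cost at most $R$ with
probability at least $\wp$. It is \emph{resilient} if it is resilient from
$\sinit$.
\end{definition}

Let $V(s)$ be the supremum of $\Avail^{\sched}_s$ over the schedulers that
are resilient from $s$, provided there are any. A resilient scheduler
$\rsched$ is \emph{optimal} if $\Avail^{\rsched}_{\sinit}=V(\sinit)$.

\section{The results}

We prove Theorem~1 of~\cite{BDKKR17}.

\begin{theorem}
\label{thm:main}
Given an MDP with repair, a rational $\wp\in(0,1]$ and a cost bound $R$ in
unary, one can decide in polynomial time whether there is a resilient
scheduler and, if there is, compute an optimal one in polynomial time.
\end{theorem}

The computed scheduler is randomized. It uses memory only during a repair,
where it stores the error state and a counter in $\{0,\ldots,R{+}1\}$.
Section~\ref{sec:transformation} builds this memory into the MDP.
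Section~\ref{sec:solving} presents the linear program and proves it
correct.

\subsection{Transformation}
\label{sec:transformation}

The MDP $\hM$ has the states of $S$, which we call \emph{roots}, and
triples $\langle e,s,r\rangle\in\Err\times S\times\{0,\ldots,R{+}1\}$. Such
a triple is a copy of $s$ and has the actions and the payoff of $s$. It
records that the current repair began in $e$ and has cost $r$ before
entering $s$, where $R{+}1$ stands for any cost above $R$. A transition of
$\cM$ from $s$ to $t$ gives the following transitions of $\hM$, with the
same action and probability:
\[
\begin{array}{rcll}
s&\to&t&\text{if }s\notin\Err,\\
s&\to&\langle s,t,\min\{\cost(s),R{+}1\}\rangle&\text{if }s\in\Err,\\
\langle e,s,r\rangle&\to&\langle e,t,\min\{r{+}\cost(s),R{+}1\}\rangle\qquad
   &\text{if }s\notin\Op,\\
\langle e,s,r\rangle&\to&t&\text{if }s\in\Op.
\end{array}
\]
We keep only the set $\Rep$ of triples reachable from $S$, and write
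$\hat P$ for the transition probabilities. By~\eqref{eq:star}, no triple in
$\Rep$ is a copy of an error state. The paths from a root $s$ in $\hM$
correspond bijectively to the paths from $s$ in $\cM$, with the same
transition probabilities and payoffs. We therefore identify the schedulers
of the two MDPs and work in $\hM$ from now on.

The \emph{block} $B_s$ consists of the root $s$ and the triples with first
component $s$, and we put $\rt(u)=s$ for $u\in B_s$. Every transition into
a triple comes from the same block. A \emph{round} starts with a visit to a
root $s$ and ends just before the next visit to a root, so all its states
lie in $B_s$. A round from $s\notin\Err$ is a single step. A round from
$e\in\Err$ ends exactly with its first visit to
\[
  \Op_e=\{\langle e,s,r\rangle\in\Rep : s\in\Op\}.
\]
Let $\wgt(e)=-\wp$ for $e\in\Err$, let $\wgt(\langle e,s,r\rangle)=1$ if
$s\in\Op$ and $r\leq R$, and let $\wgt$ be zero on all other states. The
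weight of a round is the sum of the weights of its states; all partial sums
lie in $[-1,1]$. Given a scheduler and a finite path ending in a root, we
call the round that starts there \emph{good} if, conditioned on this path,
it ends almost surely and has non-negative expected weight.

\begin{lemma}
\label{lem:rounds}
A scheduler $\sched$ is resilient from a root $s$ if and only if every
finite $\sched$-path from $s$ to a root is followed by a good round.
\end{lemma}

\begin{proof}
Rounds from roots outside $\Err$ are always good. Every visit to an error
state starts a round. This round ends if and only if $\Op$ is reached, and
its expected weight is the probability of reaching $\Op$ at cost at most
$R$, minus $\wp$.\qed
\end{proof}

\subsection{Solving the resilience-availability problem by one linear program}
\label{sec:solving}

A \emph{flow} $z$ assigns a number $z_{u,\alpha}\geq0$ to each state $u$ of
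$\hM$ and each action $\alpha$ enabled in $u$. Its outflow and inflow at
$u$ are
\[
  z_u=\sum_\alpha z_{u,\alpha}
  \qquad\text{and}\qquad
  \inn_u(z)=\sum_{v,\alpha}z_{v,\alpha}\,\hat P(v,\alpha,u).
\]
The flow is \emph{admissible} if
\[
  z_u=\inn_u(z)\ \text{ for all }u\in\Rep,
  \qquad
  \sum_{u\in B_e}z_u\,\wgt(u)\geq0\ \text{ for all }e\in\Err.
\]
The variables of the linear program $\cL$ are two admissible flows $x$ and
$y$. We abbreviate $m_s=\sum_{u\in B_s}x_u$, and let $\delta_s$ be $1$ for
$s=\sinit$ and $0$ otherwise. The program maximizes
$\val(x)=\sum_u x_u\,\payoff(u)$ subject to the following constraints for
all roots $s$:
\begin{align}
  x_s&=\inn_s(x),\label{eq:L1}\\
  y_s+m_s&=\delta_s+\inn_s(y),\label{eq:L2}\\
  m_s&\leq y_s.\label{eq:L3}
\end{align}
Intuitively, $x$ lists long-run frequencies, and $y$ carries a unit of mass
from $\sinit$ and deposits at each root the frequency of its block.
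By~\eqref{eq:L3}, at most half of the flow arriving at a root is deposited,
so $y$ also says how to continue from there. If $\beta$ is deleted in the
example of the introduction, then a unit $x$-flow on the loop at
$\langle e,d,0\rangle$ and $y=0$ satisfy all constraints
except~\eqref{eq:L3}.

For a flow $z$, let $\sched_z$ be the MR-scheduler that chooses $\alpha$ in
$u$ with probability $z_{u,\alpha}/z_u$, and a fixed enabled action if
$z_u=0$. Let $\rsched_{x,y}$ be the MR-scheduler that agrees with
$\sched_x$ on the blocks $B_s$ with $x_s>0$ and with $\sched_y$ on all
other blocks. Two lemmas express the correctness of $\cL$.

\begin{lemma}
\label{lem:complete}
For every resilient scheduler $\sched$, the program $\cL$ has a feasible
solution $(x,y)$ with $\val(x)\geq\Avail^{\sched}_{\sinit}$.
\end{lemma}

\begin{lemma}
\label{lem:sound}
If $(x,y)$ is a feasible solution of $\cL$, then $\rsched_{x,y}$ is
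resilient. If $(x,y)$ is an optimal solution, then $\rsched_{x,y}$ is
optimal.
\end{lemma}

Theorem~\ref{thm:main} follows. Indeed, $\hM$ has at most
$|S|+|\Err|\,|S|\,(R{+}2)$ states, so $\cL$ can be written down in
polynomial time for unary $R$. By the two lemmas, $\cL$ is feasible if and
only if a resilient scheduler exists. The total inflow of $y$ equals its
total outflow, so summing~\eqref{eq:L2} gives $\sum_u x_u=\sum_s m_s=1$,
and the objective is bounded. By~(F1) we can decide feasibility and, in the
positive case, compute an optimal $(x,y)$ and output $\rsched_{x,y}$.

\subsubsection{Proof of Lemma~\ref{lem:complete}.}

Let $U_0A_0U_1A_1\ldots$ be the random path of $\sched$ from $\sinit$. We
obtain $x$ as a limit of frequencies and $y$ from Farkas' lemma.

\paragraph{The flow $x$.}
Let $x$ be a limit point of the probability vectors $x^n$ given by
\[
  x^n_{u,\alpha}=\frac1n\sum_{i<n}\Pr(U_i=u,\ A_i=\alpha).
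\]
Since $|x^n_u-\inn_u(x^n)|\leq1/n$, we have $x_u=\inn_u(x)$ for all states
$u$. For $e\in\Err$, the rounds that start in $e$ before time $n$ have
non-negative expected total weight by Lemma~\ref{lem:rounds}. Cutting the
path at time $n$ affects at most one of them and removes weight at most
$1$. Hence $\sum_{u\in B_e}x^n_u\,\wgt(u)\geq-1/n$. So $x$ is admissible
and satisfies~\eqref{eq:L1}. By Fatou's lemma,
$\Avail^{\sched}_{\sinit}\leq\liminf_n\val(x^n)\leq\val(x)$.

\paragraph{The flow $y$.}
Fix $x$, and thus $m$, and apply (F2) to the constraints on $y$. Take a
multiplier $f(u)$ for the flow equation at each state $u$, a multiplier
$\lambda(e)\geq0$ for the weight inequality of each $e\in\Err$, and a
multiplier $\kappa(s)\geq0$ for~\eqref{eq:L3} at each root $s$. Extend
$\lambda$ and $\kappa$ by zero to all other states. According to (F2), a
suitable $y$ exists provided that the inequalities
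\begin{equation}
\label{eq:dual}
  f(u)-\sum_v\hat P(u,\alpha,v)f(v)\ \geq\ \kappa(u)+\lambda(\rt(u))\,\wgt(u),
\end{equation}
for all states $u$ and enabled actions $\alpha$, together imply
\begin{equation}
\label{eq:goal}
  f(\sinit)\ \geq\ \sum_{s\in S}m_s\,(f+\kappa)(s).
\end{equation}

Assume~\eqref{eq:dual}. All rounds end almost surely, so the path visits an
infinite sequence of roots $\rho_0=\sinit,\rho_1,\rho_2,\ldots$ Condition
on the history $H_k$ up to the visit $\rho_k$. Sum~\eqref{eq:dual} in
expectation over the round that starts there, truncated after $j\geq1$
steps. The left-hand side telescopes. Since $f$ and the partial weights are
bounded, we may let $j\to\infty$. The round is good, so the weight term
contributes a non-negative amount, and we obtain
\[
  f(\rho_k)-\E[f(\rho_{k+1})\mid H_k]\ \geq\ \kappa(\rho_k)\ \geq\ 0.
\]
By (F3), $f(\rho_k)$ converges almost surely to some $Z$ with
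$\E[Z]\leq f(\sinit)$. Taking expectations and summing over $k$ gives
$\E[\sum_k\kappa(\rho_k)]\leq2\max|f|$, so $\kappa(\rho_k)\to0$ almost
surely. The sequence $\rt(U_0),\rt(U_1),\ldots$ arises from
$\rho_0,\rho_1,\ldots$ by repeating each term finitely often. Hence
$(f+\kappa)(\rt(U_i))\to Z$ almost surely. By bounded convergence, along
the subsequence that defines $x$,
\[
  \sum_{s\in S}m_s\,(f+\kappa)(s)
  =\lim_n\frac1n\sum_{i<n}\E\bigl[(f+\kappa)(\rt(U_i))\bigr]
  =\E[Z]\leq f(\sinit).
\]
This is~\eqref{eq:goal}.\qed

\subsubsection{Proof of Lemma~\ref{lem:sound}.}

We first show that admissible flows describe good rounds. For a flow $z$
and roots $s,t$, let $Q_z(s,t)$ be the probability that the round of
$\sched_z$ from $s$ ends and is followed by $t$.

\begin{lemma}
\label{lem:flow}
Let $z$ be admissible. The round of $\sched_z$ from any root $s$ with
$z_s>0$ is good, and $\inn_t(z)=\sum_{s\in S}z_s\,Q_z(s,t)$ for every
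root $t$.
\end{lemma}

\begin{proof}
Let $P_z$ be the transition matrix induced by $\sched_z$, so that $z$ sends
$z_uP_z(u,v)$ from $u$ to $v$. For the second claim it suffices that each
block $B_s$ sends $z_sQ_z(s,t)$ to $t$. For $s\notin\Err$, this and the
first claim are immediate.

Let $e\in\Err$. The flow entering the triples of $B_e$ is exactly the
outflow of $B_e\setminus\Op_e$. Summing $z_u=\inn_u(z)$ over these triples
therefore gives
\begin{equation}
\label{eq:exit}
  \sum_{u\in\Op_e}z_u=z_e.
\end{equation}
If $z_e=0$, then $B_e$ sends no flow to roots, as required. Otherwise, let
$n_u$ be the expected number of visits to $u\in B_e$ in the round from $e$,
and let $n^j_u$ count only the visits at times $0,\ldots,j$. Then
$n^j_u\leq z_u/z_e$ by induction on $j$: we have $n^j_e=1$, and for a
triple $u$ we have $n^0_u=0$ and
\[
  n^{j+1}_u=\sum_{v\in B_e}n^j_v\,P_z(v,u)\leq\inn_u(z)/z_e=z_u/z_e.
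\]
So $n_u\leq z_u/z_e$, and the round has finite expected length. Almost
surely it ends and visits $\Op_e$ exactly once, i.e.,
$\sum_{u\in\Op_e}n_u=1$. With~\eqref{eq:exit}, this forces $n_u=z_u/z_e$
for all $u\in\Op_e$; the same holds for $u=e$. No other state of $B_e$ has
non-zero weight or a transition to a root. Hence the expected weight of the
round is $\sum_{u\in B_e}z_u\wgt(u)/z_e\geq0$, and
$z_eQ_z(e,t)=\sum_{u\in B_e}z_uP_z(u,t)$.\qed
\end{proof}

Now let $(x,y)$ be feasible, and put $\rsched=\rsched_{x,y}$,
$X=\{s\in S:x_s>0\}$ and $Y=\{s\in S:y_s>0\}$. As $x_s\leq m_s\leq y_s$, we
have $X\subseteq Y$, and $m$ is positive on $X$ and zero outside $Y$.

\paragraph{Resilience.}
Constraints~\eqref{eq:L2} and~\eqref{eq:L3} give
$\delta_t+\inn_t(y)\leq2y_t$ for every root $t$. So $\sinit\in Y$ and, by
Lemma~\ref{lem:flow}, the rounds of $\sched_y$ from $Y$ are good and lead
to $Y$. By~\eqref{eq:L1} and Lemma~\ref{lem:flow}, the rounds of $\sched_x$
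from $X$ are good and lead to $X$. Started in $Y$, the scheduler $\rsched$
thus plays only good rounds. By Lemma~\ref{lem:rounds} it is resilient from
every $s\in Y$. This proves the first claim. It also shows that $a\leq V$
on $Y$, where $a(s)=\Avail^{\rsched}_s$.

\paragraph{The payoff of $x$.}
We claim that
\begin{equation}
\label{eq:payoff}
  \val(x)\ \leq\ \sum_{s\in Y}m_s\,a(s).
\end{equation}
The vector $(x_u)_u$ is a stationary distribution of the Markov chain
induced by $\sched_x$. By (F4), it suffices to show for each BSCC $C$ in
its support that
\[
  \sum_{u\in C}x_u\,\payoff(u)\ \leq\ \sum_{u\in C}x_u\,a(\rt(u)).
\]
If $C$ contains no root, then it meets no set $\Op_e$ either, because these
states lead to roots. So the left-hand side is zero, while $a\geq0$. If $C$
contains a root, then it contains $\rt(u)$ for every $u\in C$, since this
is the last root on any path from a root to $u$. These roots lie in $X$, so
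$\rsched$ agrees with $\sched_x$ on $C$. By (F4), $a$ has the value
$\sum_{u\in C}x_u\payoff(u)/\sum_{u\in C}x_u$ at every root of $C$, and the
two sides are equal.

\paragraph{Optimality.}
For $h\colon Y\to\mathbb{R}$ and $s\in Y$, write
$Qh(s)=\sum_{t\in Y}Q_y(s,t)h(t)$. Multiply~\eqref{eq:L2} by $h(s)$ and sum
over $s\in Y$. By Lemma~\ref{lem:flow}, this gives
\[
  h(\sinit)-\sum_{s\in Y}m_s\,h(s)=\sum_{s\in Y}y_s\bigl(h(s)-Qh(s)\bigr).
\]
In particular,
\begin{equation}
\label{eq:super}
  h\geq Qh\text{ on }Y\qquad\text{implies}\qquad
  h(\sinit)\geq\sum_{s\in Y}m_s\,h(s).
\end{equation}
We apply this first to $V$ and then to $a$.

From $s\in Y$, one can play a round of $\sched_y$ and then, at the next
root $t$, start a scheduler that is resilient from $t$ and has availability
at least $V(t)-\varepsilon$. The result is resilient from $s$ by
Lemma~\ref{lem:rounds}. Its availability is at least $QV(s)-\varepsilon$,
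as a finite prefix does not affect the mean payoff. Since $\varepsilon>0$
is arbitrary, $V\geq QV$ on $Y$. Now let $(x,y)$ be optimal.
Using~\eqref{eq:super}, $V\geq a$, \eqref{eq:payoff} and
Lemma~\ref{lem:complete}, in this order, we get
\[
  V(\sinit)\ \geq\ \sum_{s\in Y}m_sV(s)\ \geq\ \sum_{s\in Y}m_s\,a(s)
  \ \geq\ \val(x)\ \geq\ V(\sinit).
\]
So equality holds throughout, and $a(s)=V(s)$ whenever $m_s>0$. On $X$ we
therefore have $a=V\geq QV\geq Qa$. On $Y\setminus X$ we have $a=Qa$,
because there the memoryless scheduler $\rsched$ begins with a round of
$\sched_y$. Thus~\eqref{eq:super} applies to $a$ and yields
\[
  \Avail^{\rsched}_{\sinit}=a(\sinit)\ \geq\ \sum_{s\in Y}m_s\,a(s)=V(\sinit).
\]
Hence $\rsched$ is optimal.\qed

\end{document}
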